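# The cost of one coordinate in a noiseless Gaussian stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-pass learner reads $T$ exact Gaussian linear measurements of a uniformly random unit vector in $\mathbb R^d$ and estimates one coordinate, named in advance. We find the optimal risk when $d\to\infty$ and $T/d\to t<\infty$. In units of the prior variance, no learner with $o(d^2)$ bits has limiting mean squared error below $1-\tanh t$, and $O(d\log d)$ bits attain this value. If a random coordinate is named only $\nu d$ samples before the end, the optimum is $e^{-t}/\cosh\nu$. Full notice therefore doubles the error exponent. With $o(d)$ bits the optimum is $1/(1+\nu)$. The lower bounds follow the Fisher information of a smoothed posterior along one direction that moves with the stream.

## 1 Introduction

A linear system is often solved for the sake of one entry of its solution. An estimator that keeps all its equations gains nothing from knowing in advance which entry is wanted. A streaming learner must decide what to discard, so advance notice may help it.

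The subsphere method of [1] shows that a learner with $o(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ exact Gaussian equations to find a unit vector to angle $\epsilon$. That proof repeatedly restricts the signal to a latitude, the set of points with a given coordinate along an axis. We ask how quickly a learner can find the latitude itself.

**Definition 1.1 (Stream with an announced coordinate).** Let $S$ be uniform on $S^{d-1}$ and put $s=\sqrt d\,S$. A learner reads the pairs
$$X_i\sim N(0,\mathrm{Id}),\qquad Y_i=\langle X_i,S\rangle,\qquad 1\le i\le T,$$
in order, with independent rows $X_i$. Between samples it keeps one of $2^M$ states. Its transitions are arbitrary randomized Borel rules of the sample index, the state and the current pair. A shared random seed, independent of the data, is allowed.

An independent uniform index $\iota\in\{1,\dots,d\}$ is announced when $N$ samples remain, where $0\le N\le T$. Later transitions may depend on $\iota$. The output $\hat\theta$ is drawn from $\iota$ and the final state. The *risk* is $\mathbb E(\hat\theta-\theta)^2$, where $\theta=s_\iota$.

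The output $0$ has risk one. By symmetry, the case $N=T$ is the problem of estimating $\langle e,s\rangle$ for a fixed unit vector $e$.

**Theorem 1.2 (Exact risk for one coordinate).** *Let $d\to\infty$ with $T/d\to t<\infty$ and $N/d\to\nu$.*

*(a) Every sequence of learners with $M=o(d^2)$ satisfies, for each fixed $\delta>0$,*
$$\liminf\mathbb E(\hat\theta-\theta)^2\ge\frac{e^{-t}}{\cosh\nu},\qquad \limsup\mathbb P\{|\hat\theta-\theta|\le\delta\}\le\delta\sqrt{e^t\cosh\nu}.\tag{1}$$
*A deterministic learner with $O(d\log d)$ bits has risk tending to $e^{-t}/\cosh\nu$.*

*(b) Every sequence of learners with $M=o(d)$ satisfies $\liminf\mathbb E(\hat\theta-\theta)^2\ge1/(1+\nu)$. A deterministic learner with $O(\log d)$ bits attains this value.*

The extreme cases are as follows. The last row is the risk of projecting $s$ onto the span of all the rows.

| Memory | Named at the end | Named at the start |
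|---|---|---|
| $o(d)$ bits | $1$ | $1/(1+t)$ |
| $o(d^2)$ bits | $e^{-t}$ | $1-\tanh t$ |
| all the data | $(1-t)_+$ | $(1-t)_+$ |

**Corollary 1.3 (Notice halves the sample count).** *Fix $0<\delta\le1$. Take the infimum of those $t$ for which some learners with $o(d^2)$ bits and $T/d\to t$ achieve $\mathbb P\{|\hat\theta-\theta|\le\delta\}\ge2/3$ in all large dimensions. This infimum is $\ln(1/\delta)+O(1)$ when $N=T$, and $2\ln(1/\delta)+O(1)$ when $N=0$. The implied constants are absolute.*

*Proof.* By (1), it is necessary that $e^t\cosh\nu\ge4/(9\delta^2)$. By Chebyshev's inequality, $e^t\cosh\nu>3/\delta^2$ is sufficient. Take $\nu=t$ and $\nu=0$. ∎

Parallel copies of the estimator give risk $1-\tanh t$ on each of $o(d/\log d)$ prescribed coordinates within $o(d^2)$ bits. The case $N=0$ shows that the average risk over all $d$ coordinates cannot fall below $e^{-t}$.

All our statements keep $t$ fixed as $d\to\infty$. Unlike the bound in [1], they are not uniform over accuracies that shrink with $d$.

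### Earlier work

Memory constraints in regression were studied by Steinhardt and Duchi [3]. Following Raz's theorem on parities [4], lower bounds at the quadratic memory scale were proved by Sharan, Sidford and Valiant [5] for regression with very small noise, and by Dagan, Kur and Shamir [6] for related linear problems. The closest results are [1], with coefficient $2^{-16}$, and [2], which permits $Ad^2$ bits for any fixed $A$.

These regression bounds concern a whole vector. To deduce a bound for one coordinate, one would run $d$ scalar learners, multiplying the memory or the sample count by $d$. For $t\ge1$ and general subquadratic memory, I know of no earlier result that keeps the risk of a prescribed coordinate away from zero.

The value $e^{-t}$ is the risk of the randomized Kaczmarz method [7]. Our estimator corrects that method with an approximate solution of the adjoint problem, so that two errors multiply. This is the principle of doubly robust estimation [8, 9] and of adjoint error correction [10]. Sequential averaging of such corrections appears in [11].

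The lower bound ends with the van Trees inequality [12]. Bounding Fisher information by the length of a message is the theme of Barnes, Han and Özgür [13]. The use of a side observation of generic strength to decorrelate a posterior follows Montanari [14]. Our two-replica calculation for a projected density descends from Reeves [15], whose entropy bounds deteriorate as the label noise vanishes. The contributions here are the exact risk and a comparison of exact with noisy labels that is accurate enough for a single coordinate.

### A direction tangent to the residual subsphere

One coordinate at fixed accuracy carries only boundedly many bits. An information estimate with error $o(d)$ could therefore hide all of it. We track a directional quantity instead.

A block of rows $X$ confines the signal to a subsphere parallel to $\ker X$. The labels do not change when the signal moves within $\ker X$. We start with the announced axis, project it onto the kernel of each new block, and rescale so that its component along the axis stays near one. If $\nu=t$, then after $xd$ samples this vector has squared length about $e^x$. The Fisher information in a random unit direction is at most about $e^x$. Each projection adds a fresh random component, so the Fisher information along the moving vector is at most about
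$$1+\int_0^te^x\cdot e^x\,dx=\frac1{1-\tanh t}.$$

The difficulty is that the true Fisher information can be enormous, since the learner can store $o(d)$ equations very precisely. We smooth the posterior at a scale independent of $d$. We must then prove that later exact labels cannot exploit the structure that smoothing hides.

### Plan of the proof

Section 2 gives the estimators. Section 3 introduces smoothed scores and derives a small-ball bound from [1]. Section 4 compares exact and noisy labels. Section 5 carries out the recursion and proves the lower bounds.

## 2 The estimators

We build a sequence of unbiased estimates of $\theta$ with orthogonal errors, and average them with inverse-variance weights.

Let $P_i$ be the orthogonal projection onto $X_i$. The current pair determines $P_is$. From $\hat s_0=0$, run
$$\hat s_i=\hat s_{i-1}+P_i(s-\hat s_{i-1}),\qquad \Delta_i=s-\hat s_i=(\mathrm{Id}-P_i)\Delta_{i-1}.$$
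At time $T_0=T-N$, set $w_{T_0}=e_\iota$ and $p_{T_0}=\langle e_\iota,\hat s_{T_0}\rangle$. For $i>T_0$, compute $c_i=\langle w_{i-1},P_i\Delta_{i-1}\rangle$ and
$$w_i=(\mathrm{Id}-P_i)w_{i-1},\qquad p_i=p_{i-1}+c_i,\qquad\psi_i=p_{i-1}+d\,c_i .$$
Induction gives $\theta-p_i=\langle w_i,\Delta_i\rangle$. Hence
$$\psi_i-\theta=\langle w_{i-1},(dP_i-\mathrm{Id})\Delta_{i-1}\rangle .$$
Given $s,\iota$ and the earlier rows, this has mean zero. Its conditional variance, with the subscripts $i-1$ omitted, is
$$\frac d{d+2}\big(\|w\|^2\|\Delta\|^2+2\langle w,\Delta\rangle^2\big)-\langle w,\Delta\rangle^2\le\|w\|^2\|\Delta\|^2+\langle w,\Delta\rangle^2 .$$

The number $\langle w,\Delta\rangle$ is the inner product of $s$ with an independent vector of norm at most one. Its second moment is therefore at most one. Each projection multiplies the expected fourth power of a norm by $(d^2-1)/(d(d+2))=e^{-2/d+O(d^{-2})}$. By Cauchy–Schwarz,
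$$\mathbb E(\psi_i-\theta)^2\le\frac{1+O(1/d)}{\omega_i},\qquad \omega_i=\frac{e^{(2i-T_0)/d}}d .$$
Also $\mathbb E(p_{T_0}-\theta)^2=(1-1/d)^{T_0}\le1/\omega_*$, where $\omega_*=e^{T_0/d}$. Output
$$\hat\theta=\Omega^{-1}\Big(\omega_*p_{T_0}+\sum_{i>T_0}\omega_i\psi_i\Big),\qquad\Omega=\omega_*+\sum_{i>T_0}\omega_i .$$
Orthogonality bounds the risk by $(1+o(1))/\Omega$, and
$$\Omega\to e^{t-\nu}+\int_{t-\nu}^te^{2x-(t-\nu)}\,dx=e^t\cosh\nu .$$

The state consists of $\hat s_i,w_i,p_i$ and the running weighted sum, all polynomially bounded in $d$. Round every entry to a multiple of $d^{-10}$ after each step. The vector updates are nonexpansive, so their rounding errors add, and the output changes by $o(1)$. Thus $O(d\log d)$ bits suffice.

For part (b), use $\psi_i=d\langle e_\iota,P_is\rangle$ for $i>T_0$. These have orthogonal errors of mean square at most $d+1$. Give each weight $1/d$, and give the initial guess $0$ weight one. The risk is at most $1/(1+\nu)+o(1)$, and one rounded scalar is stored.

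## 3 Transcripts, scores and small balls

This section defines the quantities used in the recursion and records two properties of posteriors. A Gaussian side observation controls their low moments. The subsphere estimate keeps two independent posterior draws apart.

Fix $0<\beta\le1/16$ and put $b=\lfloor\beta d\rfloor$. A *block* is a pair $(X,Y)$, where $X$ has $b$ fresh Gaussian rows and $Y=XS$.

A *transcript* is a tuple $U=(W_0,\dots,W_n)$, given for every $d$, with $n$ independent of $d$. Each entry has $2^{o(d^2)}$ possible values. The entry $W_0$ is independent of the signal and rows. For $i\ge1$, $W_i$ is drawn by a Borel rule from the earlier entries and the $i$th block.

Matrix norms are Hilbert–Schmidt unless marked otherwise, and logarithms are natural. We write $\operatorname{mmse}(V\mid\mathcal F)=\mathbb E(V-\mathbb E[V\mid\mathcal F])^2$.

### 3.1 Smoothed scores

Let $G$ be a standard Gaussian vector independent of everything else, and put $Z_r=s+rG$. For information $\mathcal F$ not involving $G$ and a bounded $\mathcal F$-measurable vector $a$, define
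$$\xi_r(\mathcal F)=r^{-1}\mathbb E[G\mid\mathcal F,Z_r],\qquad J_r(a\mid\mathcal F)=\mathbb E\langle a,\xi_r(\mathcal F)\rangle^2 .$$
Since $s=Z_r-rG$,
$$r^4J_r(a\mid\mathcal F)=r^2\,\mathbb E\|a\|^2-\operatorname{mmse}(\langle a,s\rangle\mid\mathcal F,Z_r).\tag{2}$$

The vector $-\xi_r(\mathcal F)$ is the gradient of the log conditional density of $Z_r$. More generally, for an $\mathcal F$-measurable positive definite $\Gamma$, the observation $s+\Gamma^{1/2}G$ has negative score $\xi_\Gamma=\mathbb E[\Gamma^{-1/2}G\mid\mathcal F,s+\Gamma^{1/2}G]$. Adding independent noise replaces a score by its conditional expectation. Thus
$$\mathbb E[\langle a,\xi_\Gamma\rangle^2\mid\mathcal F]\le\mathbb E[\langle a,\xi_r(\mathcal F)\rangle^2\mid\mathcal F]\quad\text{on }\{\Gamma\succeq r^2\mathrm{Id}\}.\tag{3}$$
In particular, $J_r$ is nonincreasing in $r$. We always let the dimension grow before the smoothing is removed:
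$$\bar J(a\mid\mathcal F)=\sup_{r>0}\limsup_{d\to\infty}J_r(a\mid\mathcal F),\qquad j(U)=\sup_{r>0}\limsup_{d\to\infty}\frac{\mathbb E\|\xi_r(U)\|^2}d .$$

**Lemma 3.1 (Moments under a side observation).** *Let $\Theta$ take at most $q$ values, and let $G$ be independent of $(s,\mathcal D,\Theta)$. Put $Z=s+\gamma^{-1/2}G$. Let $m,\Sigma$ be the mean and covariance of $s$ given $(\mathcal D,Z)$, and let $m_\Theta$ be its mean given $(\mathcal D,\Theta,Z)$. Then*
$$\int_0^\infty\mathbb E\|\Sigma\|^2\,d\gamma\le d,\qquad\int_0^\infty\mathbb E\|m_\Theta-m\|^2\,d\gamma\le2\log q,$$
$$\mathbb E\operatorname{Var}(\|s-m\|^2\mid\mathcal D,Z)\le2d/\gamma^2+6\,\mathbb E\|\Sigma\|^2 .$$

*Proof.* We use the standard identities [16, 17]
$$\frac d{d\gamma}I(s;Z\mid\mathcal D)=\tfrac12\mathbb E\operatorname{tr}\Sigma,\qquad\frac d{d\gamma}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|^2 .$$
The second gives the first assertion. Applying the first with and without $\Theta$ shows that $\mathbb E\|m_\Theta-m\|^2$ is the derivative of $2I(\Theta;Z\mid\mathcal D)$. This gives the second assertion.

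For the third, rescale to $\gamma=1$. Call the left side $v_1$, and let $v_2=\mathbb E(Z-m)^{\mathsf T}\Sigma(Z-m)$. Derivatives of $\Sigma$ in $Z$ are posterior cumulants, so
$$\sum_{k,l}\partial_k\partial_l\Sigma_{kl}=\operatorname{Var}(\|s-m\|^2\mid\mathcal D,Z)-2\|\Sigma\|^2 .$$
Two Gaussian integrations by parts give $\mathbb EG^{\mathsf T}\Sigma G=\mathbb E\operatorname{tr}\Sigma+v_1-2\mathbb E\|\Sigma\|^2$. Writing $G=(Z-m)-(s-m)$ gives instead $\mathbb EG^{\mathsf T}\Sigma G=v_2+\mathbb E\|\Sigma\|^2$. Hence $v_1\le v_2+3\mathbb E\|\Sigma\|^2$.

Taking conditional variances in
$$2\langle Z-m,s-m\rangle=\|Z-m\|^2+\|s-m\|^2-\|G\|^2$$
gives $4v_2\le2v_1+4d$. Combine the two inequalities. ∎

**Lemma 3.2 (Initial information).** *If $U$ is independent of $s$, or has $2^{o(d)}$ possible values, then $j(U)\le1$.*

*Proof.* Write $\xi_r$ for the score with no conditioning. By rotation invariance it is parallel to $Z_r$. Therefore
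$$\frac{\mathbb E\|\xi_r\|^2}d\le\mathbb E\frac{\langle G,Z_r\rangle^2}{r^2d\|Z_r\|^2}\longrightarrow\frac1{1+r^2}.$$
This handles independent $U$. In general, with $\gamma=r^{-2}$ and $\Theta=U$,
$$\mathbb E\|\xi_r(U)\|^2=\mathbb E\|\xi_r\|^2+\gamma^2\,\mathbb E\|m_\Theta-m\|^2 .$$
Average over $\gamma\in[r_0^{-2},2r_0^{-2}]$. Monotonicity and Lemma 3.1 give $\mathbb E\|\xi_{r_0}(U)\|^2\le\mathbb E\|\xi_{r_0/\sqrt2}\|^2+o(d)$. ∎

### 3.2 Posteriors are spread out

For Borel $g:S^{d-1}\to[0,1]$, let $B_l(g)$ be the supremum of $R^{d/16}$ times the uniform average of $g$ over a subsphere $z+R\,S(H)$. Here $S(H)$ is the unit sphere of an $l$-dimensional linear space $H$, $z\perp H$, $R>0$ and $\|z\|^2+R^2=1$. In particular, $B_d(g)$ is the mean of $g$.

**Theorem 3.3 ([1, Theorem 6.1]).** *There is an absolute $C$ with the following property for all large $d$, for $k=\lfloor d/16\rfloor$, and for $d/2\le l\le d$. Let $v$ range over at most $W$ values. Let $g_v:S^{d-1}\to[0,1]$ be Borel, and let $\kappa_v\ge0$ be Borel weights with $\sum_v\kappa_v\le1$. If $X$ has $k$ independent standard Gaussian rows and $g(S)=\mathbb E_X\sum_v\kappa_v(X,XS)g_v(S)$, then*
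$$B_l(g)\le W^{1/k}C^d\max_vB_{l-2}(g_v).$$
*For every $\epsilon>0$, the indicator $g$ of a cap of angular radius $\epsilon$ satisfies $B_l(g)\le C^d\epsilon^{d/16}$.*

It matters here that neither $W$ nor $\epsilon$ is restricted. For $L\ge1$, call a law on $\sqrt d\,S^{d-1}$ *$L$-spread* if independent draws $s,s'$ from it satisfy
$$\mathbb E\big(\|s-s'\|/\sqrt d\big)^{-d/64}\le L^{d/64}.$$

**Lemma 3.4 (Spread posteriors).** *Let $U$ be a transcript, $(X,Y)$ a further block, and $r_0>0$. There is $L$ such that the following holds for all large $d$ and all $r\ge r_0$. Given any observation computed from $(U,X,Y,Z_r)$ and independent randomness, the posterior of $s$ is $L$-spread with probability at least $1-e^{-d}$.*

*Proof.* We claim that every estimator $s'$ computed from these data satisfies
$$\mathbb P\{\|s'-s\|\le\delta\sqrt d\}\le L_1^d\,\delta^{d/32}\qquad(0<\delta\le1),\tag{4}$$
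where $L_1$ depends only on $n$ and $r_0$.

First suppose that $s'$ does not use $Z_r$. Replace $s'/\sqrt d$ by a nearest point of a $\delta$-net of $S^{d-1}$ with at most $(3/\delta)^d$ points. On the event in (4), this point is within angle $5\delta$ of $S$. Regard it as the message of the last block. Condition on $W_0$, and fill each block to $k$ rows with ignored samples. Applying Theorem 3.3 backward through the $n+1$ blocks bounds the probability by
$$2^{nd^2/k}(3/\delta)^{d/k}C^{(n+2)d}(5\delta)^{d/16}.$$
Since $d/k\le17$ for large $d$, this proves (4) in this case.

Given $s$, the density of $Z_r$ is at most $2^{d/2}e^{d/(2r^2)}$ times that of $N(0,2r^2\mathrm{Id})$. Replacing $Z_r$ by such an independent vector proves (4) in general.

Now let $s'$ be a draw from the posterior. Then $s,s'$ are conditionally independent posterior draws, and integrating (4) gives $\mathbb E(\|s-s'\|/\sqrt d)^{-d/64}\le1+L_1^d$. Apply Markov's inequality. ∎

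## 4 Exact labels and noisy labels

We show that slight label noise barely changes what a block says about a target with boundedly many values. The noise level must be independent of $d$, and a block has order $d$ rows. We therefore need the loss from one row to be a small multiple of $1/d$.

### 4.1 One row

**Lemma 4.1 (Loss from one noisy label).** *Let $s$ have an $L$-spread law with mean $m$. Let $\Theta$ be jointly distributed with $s$ and take at most $q$ values. Write $m_\Theta,\Sigma_\Theta$ for the conditional mean and covariance of $s$, and put*
$$D=\frac{\mathbb E\|m_\Theta-m\|^2}d+\frac{\mathbb E\|\Sigma_\Theta\|^2+\operatorname{Var}\|s-m\|^2}{d^2}.$$
*Let $x\sim N(0,\mathrm{Id})$ and $g\sim N(0,1)$ be independent of each other and of $(s,\Theta)$. Put $y=\langle x,s\rangle/\sqrt d$ and $\tilde y=y+\sigma g$, where $0<\sigma\le1/2$. Then*
$$I(\Theta;y\mid x,\tilde y)\le C_L\,\sigma D+o(1/d).$$
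*The constant $C_L$ depends only on $L$. The last term depends only on $L,q,\sigma$ and $d$.*

*Proof.* Throughout, $C$ denotes a constant depending only on $L$.

**Normalization.** Let $v=\mathbb E\|s-m\|^2/d$. Jensen's inequality gives $1/(2L^2)\le v\le1$. Put $z=(s-m)/\sqrt{dv}$. Then
$$\mathbb Ez=0,\qquad\mathbb E\|z\|^2=1,\qquad\|z\|^2\le8L^2 .$$
An affine change of the labels, depending on $x$, lets us take $y=\langle x,z\rangle$ and $\tilde y=y+\tau g$. Here $\sigma\le\tau\le\sqrt2L\sigma$.

**An entropy inequality.** For $V\ge1$, let $\mathsf N_V$ be the law of $(y,\tilde y)$ when $y\sim N(0,V)$. For a subprobability density $h$ of $y$, let $f$ be its ratio to the $N(0,V)$ density. Put
$$\tilde f=\mathbb E_{\mathsf N_V}[f\mid\tilde y],\qquad\mathcal E_V(h)=\mathbb E_{\mathsf N_V}\,f\log(f/\tilde f).$$
Thus $\mathcal E_V(h)$ is the relative entropy of the law of $y$ given $\tilde y$ with respect to $\mathsf N_V(\cdot\mid\tilde y)$, integrated under $h$.

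For any positive function $c$ of $\tilde y$,
$$\mathcal E_V(h)\le\mathbb E_{\mathsf N_V}[f\log(f/c)-f+c]\le\mathbb E_{\mathsf N_V}(f-c)^2/c .$$
Choose $c=\max(\tilde f,\sigma)$. Where $\tilde f<\sigma$, we have $(f-\sigma)^2\le(f-\tilde f)^2+\sigma^2$. That event has $\mathsf N_V$-probability at most $4\|f-1\|_2^2$. Hence, with norms in $L^2(\mathsf N_V)$,
$$\mathcal E_V(h)\le\sigma^{-1}\big(\|f\|_2^2-\|\tilde f\|_2^2\big)+4\sigma\|f-1\|_2^2 .\tag{5}$$

We also need to change $V$. Let $h$ be a probability density with second moment $u$, and let $\phi_V$ be the $N(0,V)$ density. Under $h$,
$$\mathbb E\log\frac{\phi_V(y)}{\phi_{V+\tau^2}(\tilde y)}=\frac12\log\Big(1+\frac{\tau^2}V\Big)+\frac{\tau^2(V-u)}{2V(V+\tau^2)} .$$
This is at most $\tau^2(1+u)$ in absolute value. Bayes' formula for $\mathsf N_V(\cdot\mid\tilde y)$ then gives
$$\mathcal E_1(h)\le\mathcal E_V(h)+2\tau^2(1+u).\tag{6}$$

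**A replica formula.** Let $M_\lambda(y,y')$ be the density of a pair of $N(0,V)$ variables with correlation $\lambda\in[0,1)$, relative to an independent pair. For a finite measure $h$, the integral $\iint M_\lambda\,dh\,dh$ is the squared $L^2$ norm of an Ornstein–Uhlenbeck smoothing of $h$. It increases with $\lambda$. If it stays bounded, then $h$ has a density and the limit as $\lambda\uparrow1$ is $\|f\|_2^2$. At $\lambda_0=V/(V+\tau^2)$ it equals $\|\tilde f\|_2^2$. Note that $1-\lambda_0\le\tau^2$.

For fixed $z,z'$, set
$$\rho=\langle z,z'\rangle/V,\qquad\alpha=\|z\|^2/V-1,\qquad\alpha'=\|z'\|^2/V-1 .$$
A two-dimensional Gaussian integral gives
$$k(\lambda):=\mathbb E_xM_\lambda(\langle x,z\rangle,\langle x,z'\rangle)=\big[(1-\lambda\rho)^2-\lambda^2\alpha\alpha'\big]^{-1/2},\tag{7}$$
provided the bracket is positive throughout $[0,\lambda]$. The bracket is $\det(\mathrm{Id}-(C_1-\mathrm{Id})(C_2-\mathrm{Id}))$, where $VC_1$ and $VC_2$ are the covariance matrices of the two Gaussian pairs.

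**Cells.** Fix a small $\eta\in(0,1/4)$, depending on $L$ as specified below. Partition the probability space by the value of $\Theta$ and by whether $|\|z\|^2-1|\le\eta$. Call a cell $\{\Theta=\vartheta,\ |\|z\|^2-1|\le\eta\}$ *regular* if it has at least half the probability of $\{\Theta=\vartheta\}$. All remaining cells are *irregular*. Their total probability is at most
$$2\,\mathbb P\{|\|z\|^2-1|>\eta\}\le CD.\tag{8}$$

Put $R=d^{1/4}$. Let $B$ be the event that the realized cell has probability below $d^{-2}$, or that it is regular and $|y|>R$. Then $\mathbb P(B)\le2qd^{-2}+2e^{-R^2/4}$. The chain rule gives
$$I(\Theta;y\mid x,\tilde y)\le H(1_B)+\mathbb P(B)\log q+\mathbb P(B^c)\,I(\text{cell};y\mid x,\tilde y,B^c).$$
The first two terms are $o(1/d)$. Conditional mutual information is at most the conditional relative entropy with respect to any reference kernel. Using $\mathsf N_1(\cdot\mid\tilde y)$, we obtain
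$$I(\Theta;y\mid x,\tilde y)\le\sum_{A:\ \mathbb P(A)\ge d^{-2}}\mathbb P(A)\,\mathbb E_x\mathcal E_1(h_{A,x})+o(1/d).\tag{9}$$
Here $h_{A,x}$ is the law of $y$ given the cell $A$ and $x$, restricted to $[-R,R]$ if $A$ is regular. The estimates below show that it has a density for almost every $x$.

For each cell in (9), independent draws $z,z'$ from that cell satisfy
$$\mathbb E\|z-z'\|^{-d/64}\le d^4L^{d/64}\le(2L)^{d/64}\tag{10}$$
for large $d$.

**Irregular cells.** Take $V=16L^2$. Then $\alpha,\alpha'<0$ and $|\rho|\le1/2$. Also
$$\rho+\sqrt{\alpha\alpha'}\le\rho-\tfrac12(\alpha+\alpha')=1-\|z-z'\|^2/(2V).$$
Factoring the bracket in (7) shows that it is at least $\|z-z'\|^2/(4V)$ on $[0,1]$. Thus $k+|k'|\le C\|z-z'\|^{-3}$, whose mean is bounded by (10). It follows that
$$\mathbb E_x\|f\|_2^2\le C,\qquad\mathbb E_x\big(\|f\|_2^2-\|\tilde f\|_2^2\big)\le C\tau^2 .$$
By (5) and (6), $\mathbb E_x\mathcal E_1(h_{A,x})\le C\sigma$. By (8), irregular cells contribute at most $C\sigma D$ to (9).

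**Regular cells.** Take $V=1$, so $|\alpha|,|\alpha'|\le\eta$. Let $k_R$ be the expectation in (7) with both arguments restricted to $[-R,R]$. Call a pair *separated* if $|\rho|\le1-2\eta$.

If a pair is not separated, then $z'$ is within $\sqrt{6\eta}$ of $z$ or $-z$. By (10), the squared mass of any ball of that radius is at most $(4L\sqrt{6\eta})^{d/64}$. Choose $\eta$ so that unseparated pairs have probability at most $e^{-2d}$.

Since $M_\lambda(y,y')=\phi_{1-\lambda^2}(y'-\lambda y)/\phi_1(y')$, every pair from the cell satisfies
$$k_R(\lambda)\le\frac{e^{R^2/2}}{\sqrt{1-\lambda^2+\|z'-\lambda z\|^2}}\le\frac{3e^{R^2/2}}{\|z-z'\|}.$$
By Cauchy–Schwarz and (10), unseparated pairs contribute at most $Ce^{\sqrt d/2-d}$ to $\mathbb Ek_R(\lambda)$, uniformly in $\lambda$.

For separated pairs, the bracket in (7) is at least $3\eta^2$ on $[0,1]$. Therefore $k(0)=1$ and
$$k'(\lambda)=k(\lambda)^3\big(\rho(1-\lambda\rho)+\lambda\alpha\alpha'\big)\le\rho+C(\rho^2+\alpha^2+\alpha'^2).$$
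We always have $k_R\le k$. At $\lambda=\lambda_0$, the integral in (7) is a convergent, nondegenerate Gaussian integral. Its parameters lie in a compact set determined by $L$ and $\sigma$. Hence $k(\lambda_0)-k_R(\lambda_0)=O(e^{-c\sqrt d})$, with constants depending only on $L$ and $\sigma$.

Put $D_A=\mathbb E(\rho+\rho^2+\alpha^2)$ for independent draws from $A$, and note that $\mathbb E\rho=\|\mathbb E[z\mid A]\|^2\ge0$. The average mass of $h_{A,x}$ is at least $1-2e^{-R^2/4}$. Integrating the bound on $k'$ over $[0,1]$ and over $[\lambda_0,1]$ gives, up to errors $O(e^{-c\sqrt d})$,
$$\mathbb E_x\|f-1\|_2^2\le CD_A,\qquad\mathbb E_x\big(\|f\|_2^2-\|\tilde f\|_2^2\big)\le C\tau^2D_A .$$
By (5), $\mathbb E_x\mathcal E_1(h_{A,x})\le C\sigma D_A+o(1/d)$.

It remains to sum over regular cells. Let $A\subset\{\Theta=\vartheta\}$, and write $p=\mathbb P(A)$, $\pi=\mathbb P\{\Theta=\vartheta\}\le2p$ and $\bar z=\mathbb E[z\mid\Theta=\vartheta]$. Then
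$$p\,\mathbb E\rho=p^{-1}\|\mathbb E\,z1_A\|^2\le4\pi\|\bar z\|^2+16L^2(\pi-p),$$
$$p\,\mathbb E\rho^2=p^{-1}\|\mathbb E\,zz^{\mathsf T}1_A\|^2\le4\pi\big(\|\operatorname{Cov}(z\mid\Theta=\vartheta)\|^2+\|\bar z\|^4\big).$$
The second line uses monotonicity of the norm on positive semidefinite matrices. The terms $p\,\mathbb E\alpha^2$ sum to at most $\operatorname{Var}\|z\|^2$. With (8) and $\|\bar z\|^2\le8L^2$, this gives $\sum_A\mathbb P(A)D_A\le CD$. ∎

### 4.2 One block

**Proposition 4.2 (Loss from a noisy block).** *Let $U$ be a transcript and $(X,Y)$ a further block. Let $\tilde Y$ be $Y$ plus independent $N(0,\sigma^2)$ noise in each entry, where $0<\sigma\le1/2$. Let $\Theta$ be a function of $(s,U)$ with at most $q$ values, and put $Z=s+\gamma^{-1/2}G$. For fixed $q$ and $\gamma_0>0$,*
$$\limsup_{d\to\infty}\int_{\gamma_0}^{2\gamma_0}I(\Theta;Y\mid U,Z,X,\tilde Y)\,d\gamma\le C\sigma,$$
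*where $C$ is independent of $\sigma$.*

*Proof.* Let $\mathcal D_i$ consist of $U$, the rows and noisy labels other than the $i$th, and the exact labels before the $i$th. By the chain rule, the integrand equals
$$\sum_{i\le b}I(\Theta;Y_i\mid\mathcal D_i,Z,X_i,\tilde Y_i).$$
The $i$th row and its noise are independent of $(s,\Theta,\mathcal D_i,Z)$.

By Lemma 3.4, the posterior given $(\mathcal D_i,Z)$ is $L$-spread except with probability $e^{-d}$. Here $L$ does not depend on $i$, $\sigma$, or $\gamma\le2\gamma_0$. Apply Lemma 4.1 conditionally when it is spread, and use the bound $\log q$ otherwise.

Lemma 3.1, applied with $\mathcal D_i$ and with $(\mathcal D_i,\Theta)$, gives
$$\int_{\gamma_0}^{2\gamma_0}\mathbb ED\,d\gamma\le\frac{2\log q+7+1/\gamma_0}d .$$
Sum over the $b\le d$ rows. ∎

Call a $U$-measurable vector $a$ *admissible* if its norm is bounded uniformly in $d$ and it is marginally independent of $s$. Then $\mathbb E\langle a,s\rangle^4$ is bounded.

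**Proposition 4.3 (No gain along the kernel).** *Let $U$ be a transcript, $(X,Y)$ a further block, and $\Pi$ the orthogonal projection onto $\ker X$. For admissible $a$,*
$$\bar J(\Pi a\mid U,X,Y)\le\sup_{r>0}\limsup_{d\to\infty}\mathbb E\langle\Pi a,\xi_r(U)\rangle^2 .$$

*Proof.* Fix $r_0$ and put $\gamma_0=r_0^{-2}$. Let $\gamma=r^{-2}\in[\gamma_0,2\gamma_0]$ and $u=\Pi a$. Write $\mathsf e(\gamma)$ for the mmse of $\langle u,s\rangle$ given $(U,Z_r,X,Y)$. Write $\tilde{\mathsf e}(\gamma)$ for the same quantity with $\tilde Y$ in place of $Y$. We first show that
$$\lim_{\sigma\to0}\limsup_{d\to\infty}\int_{\gamma_0}^{2\gamma_0}(\tilde{\mathsf e}-\mathsf e)\,d\gamma=0.\tag{11}$$

We have $\langle u,s\rangle=\langle a,s\rangle-\ell(Y)$, where $\ell(Y)=\sqrt d\,\langle(XX^{\mathsf T})^{-1}Xa,Y\rangle$. The inverse Wishart mean gives
$$\mathbb E(\ell(Y)-\ell(\tilde Y))^2=\sigma^2\,\mathbb E\|a\|^2\,\frac b{d-b-1}.$$
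The square root of an mmse is 1-Lipschitz in the target, in $L^2$. It therefore suffices to prove (11) for the target $\langle a,s\rangle$.

By its fourth-moment bound, this target is within any prescribed $L^2$ distance of a quantization $\Theta$ with $|\Theta|\le K$ and at most $q$ values. Both $K$ and $q$ are independent of $d$. By Pinsker's inequality, the two mmse values for $\Theta$ differ by at most $2K^2I(\Theta;Y\mid U,Z_r,X,\tilde Y)$. Proposition 4.2 now proves (11).

Given $(U,X)$, the pair $(Z_r,\tilde Y)$ is a linear Gaussian observation of $s$. It has a sufficient statistic distributed as $s+\Gamma^{1/2}G$, where
$$\Gamma^{-1}=\gamma\,\mathrm{Id}+X^{\mathsf T}X/(d\sigma^2).$$
Since $Xu=0$, we have $\Gamma u=r^2u$. As in (2), it follows that
$$r^4\,\mathbb E\langle u,\xi_\Gamma\rangle^2=r^2\,\mathbb E\|u\|^2-\tilde{\mathsf e}(\gamma).$$

On the event $\|X\|_{\rm op}^2\le4d$, we have $\Gamma\succeq r_1^2\mathrm{Id}$ with $r_1^{-2}=2\gamma_0+4/\sigma^2$. There (3) applies, and $\xi_{r_1}(U,X)=\xi_{r_1}(U)$. The complementary event has exponentially small probability, and always $\mathbb E[\langle u,\xi_\Gamma\rangle^2\mid U,X]\le\gamma\|u\|^2$. Using (2) and monotonicity,
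$$J_{r_0}(u\mid U,X,Y)\le J_r(u\mid U,X,Y)\le\mathbb E\langle u,\xi_{r_1}(U)\rangle^2+4\gamma_0^2\big(\tilde{\mathsf e}(\gamma)-\mathsf e(\gamma)\big)+o(1).$$
Average over $\gamma$, let $d\to\infty$, and bound the first term by its supremum over $r_1$. Then let $\sigma\to0$, using (11), and take the supremum over $r_0$. ∎

## 5 The Fisher information recursion

Proposition 4.3 gives the observer a whole block and controls only directions in its kernel. The memory bound extends this control to an average direction, because a short message says little about where the kernel lies.

Put
$$Q=\frac d{d-b}\,\Pi,\qquad\Lambda=\frac1{1-\beta}.$$
Then $\mathbb EQ=\mathrm{Id}$. Rotation invariance gives, for fixed vectors $a$ and $\xi$,
$$\mathbb E\langle Qa,\xi\rangle^2=c_1\langle a,\xi\rangle^2+c_2\|a\|^2\|\xi\|^2,\qquad c_1\to1,\quad dc_2\to\Lambda-1.\tag{12}$$
Indeed, for a unit vector $e$, we have $c_1+c_2=\mathbb E\langle Qe,e\rangle^2\to1$ and $c_1+dc_2=\mathbb E\|Qe\|^2\to\Lambda$.

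**Lemma 5.1 (The kernel given a message).** *Let $W$ have at most $e^h$ values and be drawn from $(U,X,Y)$. Then $\bar Q=\mathbb E[Q\mid s,U,W]$ satisfies $\mathbb E\|\bar Q-\mathrm{Id}\|^2\le Ch/d$, with $C$ absolute.*

*Proof.* A 1-Lipschitz function on $SO(d)$ is subgaussian under Haar measure, with variance proxy $O(1/d)$ [18, Chapter 5]. The matrix $Q$ has the law of $OQ_0O^{\mathsf T}$ for a fixed $Q_0$ and Haar-distributed $O$. For a fixed matrix $F$, the map $O\mapsto\langle F,OQ_0O^{\mathsf T}\rangle$ is $3\|F\|$-Lipschitz. Thus $\log\mathbb Ee^{\langle F,Q-\mathrm{Id}\rangle}\le C_0\|F\|^2/d$.

Let $\mathcal K$ be the relative entropy of the law of $X$ given $(s,U,W)$ with respect to its Gaussian law. The variational formula for entropy gives
$$\langle F,\bar Q-\mathrm{Id}\rangle\le\mathcal K+C_0\|F\|^2/d .$$
Optimizing over $F$ yields $\|\bar Q-\mathrm{Id}\|^2\le4C_0\mathcal K/d$. Finally, $\mathbb E\mathcal K=I(X;W\mid s,U)\le h$, since $X$ is independent of $(s,U)$. ∎

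**Proposition 5.2 (Growth over one block).** *Let $U'=(U,W)$ be a transcript extending $U$ by one block. Then*
$$j(U')\le\Lambda\,j(U).\tag{13}$$
*Let $a$ be admissible for $U$, with $\|a\|^2\to A>0$ in probability. Suppose either that $a'$ is $U'$-measurable and $\|a'-Qa\|\le1/d$, or that $a'=a$ and $W$ has $2^{o(d)}$ values. Then*
$$\bar J(a'\mid U')\le\bar J(a\mid U)+(\Lambda-1)A\,j(U).\tag{14}$$

*Proof.* The matrix $Q$ is independent of $(a,\xi_r(U))$. For fixed $r$, the variables $\|\xi_r(U)\|^2/d$ are bounded in $L^2$. Proposition 4.3 and (12) therefore give
$$\bar J(Qa\mid U,X,Y)\le\bar J(a\mid U)+(\Lambda-1)A\,j(U).\tag{15}$$

Given $(U,X,Y)$, the message $W$ is independent of $(s,G)$, so adjoining it does not change the score. Jensen's inequality gives $J_r(a'\mid U')\le J_r(a'\mid U,X,Y,W)$. If $\|a'-Qa\|\le1/d$, replacing $a'$ by $Qa$ changes the square root of the right side by at most $1/(dr)$. This proves the first case of (14).

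Next write $G=QG+(\mathrm{Id}-Q)G$. Condition the first term on $(U',X,Y,Z_r)$ and the second on $(s,U',G)$. This gives
$$\xi_r(U')=\mathbb E\big[Q\,\xi_r(U,X,Y)+r^{-1}(\mathrm{Id}-\bar Q)G\ \big|\ U',Z_r\big].\tag{16}$$
By Lemma 5.1, the second summand has mean squared norm at most $Ch/(dr^2)$. If $h=o(d)$, take the inner product of (16) with $a$ and use (15). This proves the second case of (14).

For (13), adjoin an independent uniform basis vector $a$ to $W_0$. Then
$$\bar J(a\mid U)=j(U),\qquad J_r(Qa\mid U,X,Y)=\mathbb E\|Q\xi_r(U,X,Y)\|^2/d .$$
By (15), the upper limit of the last quantity is at most $\Lambda j(U)$. Since $h=o(d^2)$, the second summand of (16) has mean squared norm $o(d)$. This proves (13). ∎

*Proof of Theorem 1.2.* Section 2 gives the upper bounds. For each lower bound, fix in each dimension a seed that performs at least as well as the average.

**The moving direction.** Put
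$$n_0=\lfloor(t-\nu)/\beta\rfloor+1,\qquad n_1=\lfloor\nu/\beta\rfloor+1,\qquad n=n_0+n_1.$$
For large $d$, the samples before the announcement fit into $n_0$ blocks, and the others fit into $n_1$ blocks. Fill spare places with ignored samples.

Set $a_{n_0}=e_\iota$. For $i>n_0$, obtain $a_i$ by rounding the entries of $Q_ia_{i-1}$ to multiples of $d^{-2}$, where $Q_i$ belongs to block $i$. Let $U_i$ contain $\iota$, the learner's states at all block boundaries through $i$, and the vectors $a_k$ defined so far.

Each $a_i$ is bounded, needs $O(d\log d)$ bits, and depends only on $\iota$ and the rows. Thus $U_i$ is a transcript and $a_i$ is admissible. By (12) and $\|Qa\|^2=\frac d{d-b}\langle Qa,a\rangle$,
$$\|a_{n_0+k}\|^2\to\Lambda^k,\qquad\langle a_n,e_\iota\rangle\to1$$
in probability.

Lemma 3.2 and (13) give $j(U_i)\le\Lambda^i$. The index $\iota$ is independent of the signal and of the states through block $n_0$. Hence $\bar J(a_{n_0}\mid U_{n_0})=j(U_{n_0})$. Iterating (14),
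$$\bar J(a_n\mid U_n)\le\Lambda^{n_0}\Big(1+(\Lambda-1)\sum_{k<n_1}\Lambda^{2k}\Big)=\Lambda^{n_0}\,\frac{\Lambda+\Lambda^{2n_1}}{\Lambda+1}=:F_\beta .$$
As $\beta\to0$, $F_\beta\to e^{t-\nu}(1+e^{2\nu})/2=e^t\cosh\nu$.

**From the score to the error.** Adjoin the output randomness to $U_n$, which leaves the score unchanged. Put $\zeta=\langle e_\iota,Z_r\rangle-\hat\theta$. For a bounded Lipschitz function $\varphi$, Gaussian integration by parts gives
$$\mathbb E\,\varphi(\zeta)\langle a_n,\xi_r(U_n)\rangle=r^{-1}\mathbb E\,\varphi(\zeta)\langle a_n,G\rangle=\mathbb E\,\varphi'(\zeta)\langle a_n,e_\iota\rangle .$$
The same holds for $\varphi(\zeta)=\zeta$ when the risk is finite. With this choice, Cauchy–Schwarz gives
$$1-o(1)\le\big(\mathbb E(\hat\theta-\theta)^2+r^2\big)(F_\beta+o(1)).$$
If instead $\varphi$ clips its argument to $[-\delta',\delta']$, where $\delta'>\delta$, we obtain
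$$\mathbb P\{|\hat\theta-\theta|\le\delta\}-\mathbb P\{r|G_1|>\delta'-\delta\}\le\mathbb P\{|\zeta|\le\delta'\}\le\delta'\sqrt{F_\beta}+o(1).$$
Let $d\to\infty$, $r\to0$, $\delta'\downarrow\delta$ and $\beta\to0$, in that order. This proves (1).

**Sublinear memory.** If $M=o(d)$, let $U_i$ contain only $\iota$ and the boundary states, and keep $a_i=e_\iota$ for all $i\ge n_0$. Lemma 3.2 gives $j(U_i)\le1$. The second case of (14) gives
$$\bar J(e_\iota\mid U_n)\le1+n_1(\Lambda-1).$$
The right side tends to $1+\nu$ as $\beta\to0$. The same integration by parts proves the lower bound in (b). ∎
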